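# On the Price of Truncating Transactions in Differentially Private Frequent Itemsets Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard first step in differentially private frequent itemsets mining is to truncate every transaction to a subset of its items. We ask which truncation is best, and how much even the best one must lose. We measure a truncation by the smallest threshold at which all frequent itemsets, including those longer than any truncated transaction, can be mined from its output. Suppose that $m$ transactions of at most $L$ items each are cut to at most $\gamma L$ items, and that the ones which were cut are marked. For long transactions over a large alphabet, with $m$ much larger than $L$, we prove that the optimal threshold is $m^{1-\kappa+o(1)}$, where

$$\kappa=\min\Big\{\frac12,\frac{1-\varphi}{2\varphi}\Big\},\qquad \varphi=(1-\gamma)\gamma^{\gamma/(1-\gamma)}.$$

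A differentially private algorithm attains this exponent, and no algorithm, private or not, improves it. In particular, keeping 23% of the items gives the same exponent as keeping 99%. Random truncating, in contrast, needs the threshold $m^{1-o(1)}$ for every $\gamma<1$.

## 1. INTRODUCTION

Frequent itemsets mining [1] reports the sets of items that occur together in many transactions. When transactions belong to individuals, one wants the report to be differentially private [8]. Long transactions make this difficult, since each of them affects many itemsets. Zeng, Naughton and Cai [19] therefore proposed to truncate transactions before mining. They proved that any *local* rule, one that treats each transaction on its own, preserves the privacy of the algorithm that follows it. They estimated the resulting information loss heuristically, and asked for better rules than random truncating and better accounts of the loss.

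Their theorem admits a huge class of rules, which suggests an extremal question: **what is the best local truncation, and what does it lose in the worst case?** It may seem that a truncation to $\ell$ items must at least lose every itemset with more than $\ell$ items. This is false. The choice of which items to keep can carry information about the items that were dropped, and enough of it to mine itemsets of every cardinality.

We answer the question by determining the exact exponent of the smallest usable threshold. The exponent improves as the kept fraction $\gamma$ grows to $0.227\ldots$, where the threshold reaches $m^{1/2+o(1)}$, and it is constant from there on. Our results also cover rules that attach an arbitrary tag to the kept items. As a special case, they determine the best use of $\rho$ bits per item for summarizing a transaction. An ideal Bloom filter is optimal at every rate $\rho$, and the transition occurs at exactly one bit per item.

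Our algorithm chooses the kept items so that they name a public set containing all the dropped ones. This reduces support estimation to *lossy population recovery*, whose sample complexity was determined by Polyanskiy, Suresh and Wu [16]. Our main technical contribution is the converse. The lower bound in [16] concerns one fixed channel, which erases coordinates independently. We must instead handle every rule, including those that exploit the joint structure of all items in a transaction. We do so with a new two-point inequality for complex likelihood ratios, whose constant matches our algorithm.

The results are information-theoretic. Our algorithm is not computationally efficient, and we report no experiments.

Section 2 recalls the definitions and two known theorems. Section 3 gives our model and states the trade-off. Section 4 presents the optimal truncation, and Section 5 the lower bound. Section 6 discusses related work, and Section 7 concludes. Complete proofs are in the appendix.

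## 2. PRELIMINARIES

### 2.1 Frequent Itemsets Mining

A *database* is a vector $\tau=\langle t_1,\dots,t_m\rangle$ of *transactions*. Each is a subset of the alphabet $\{1,\dots,n\}$ with at most $L\le n$ items. The *support* of an itemset $X$ is the number of indices $i$ with $X\subseteq t_i$. We use the utility model of [19].

**DEFINITION 1.** *($(\delta,\eta)$-usefulness): Let $\delta,\eta\in(0,1)$. An algorithm is $(\delta,\eta)$-useful at threshold $\lambda>0$ if the following holds for every database with probability at least $1-\eta$. Its output contains all itemsets of support above $(1+\delta)\lambda$ and none of support below $(1-\delta)\lambda$.*

### 2.2 Differential Privacy

We treat $m$ as public. Two databases are *neighbors* if one is obtained from the other by replacing a transaction.

**DEFINITION 2.** *($\epsilon$-differential privacy [8]): An algorithm $f$ is $\epsilon$-differentially private if $\Pr(f(\tau)\in\mathcal S)\le e^\epsilon\Pr(f(\tau')\in\mathcal S)$ for all neighbors $\tau,\tau'$ and all sets $\mathcal S$ of outputs.*

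We use the following result of Fitzsimons to answer many queries at once.

**THEOREM 1.** *[10, Theorem 1.1] Let $\mathcal Q$ be a nonempty finite family of functions from a finite set $\mathcal U$ to $[-1,1]$. There is an $\epsilon$-differentially private mechanism that, given $o_1,\dots,o_m\in\mathcal U$, estimates all averages $\frac1m\sum_i q(o_i)$, $q\in\mathcal Q$, with expected maximal error $O\big(\sqrt{\ln(2|\mathcal U|)\ln(2|\mathcal Q|)/(\epsilon m)}\big)$.*

### 2.3 Population Recovery

For $y\in(0,1)$, let $\kappa(y)=\min\{1/2,\,(1-y)/(2y)\}$. Suppose that each of $w$ objects is hidden independently with probability $y$. The next theorem gives a bounded estimator of whether $w=0$ from the number of visible objects.

**THEOREM 2.** *[16, proof of Theorem 4 and Proposition 9] For all $y,u\in(0,1)$ and every $L$, there is a function $g:\{0,\dots,L\}\to\mathbb R$ with $|g|\le u^{2\kappa(y)-1}$ such that*

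$$\big|\,\mathbb E\,g(\mathrm{Bin}(w,1-y))-\mathbf 1[w=0]\,\big|\le u^{2\kappa(y)}\qquad(0\le w\le L).$$

## 3. TRADE-OFF BETWEEN TRUNCATION AND UTILITY

### 3.1 Our Truncation Model

Fix constants $\gamma\in[0,1)$ and $\rho\ge0$, not both zero.

**DEFINITION 3.** *($(\gamma,\rho)$-truncation): A $(\gamma,\rho)$-truncation is a randomized function $r$ that maps a transaction $t$ to a pair $(M,b)$. Here $M\subseteq t$, $|M|\le\gamma L$, and the tag $b$ comes from a fixed set of size at most $2^{\rho L+1}$.*

We write $r(\tau)$ for the result of applying $r$ independently to each transaction, and we study algorithms of the form $f(r(\tau))$. If $f$ is $\epsilon$-differentially private, then so is $f\circ r$ [19, Theorem 7]. Indeed, neighbors can be truncated so that they remain neighbors.

The main case is $\rho=0$, where the tag is one bit that can record whether the transaction was cut. Without that bit, a rule that leaves short transactions alone could not distinguish a database from its own truncation. The case $\gamma=0$ covers every local transformation with $\rho L$ bits of output.

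### 3.2 The Optimal Threshold

Let $H$ be the binary entropy function in bits, and define

$$\varphi=2^{-(H(\gamma)+\rho)/(1-\gamma)},\qquad p=1-\varphi,\qquad \kappa=\kappa(\varphi). \tag{1}$$

Our main result consists of the following two theorems.

**THEOREM 3.** *For all $\iota,\epsilon>0$ and $\delta,\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose $m\ge C$, $L\ge C\ln m$ and $L\ln n\le m^{1/C}$. Then there is a $(\gamma,\rho)$-truncation $r$ such that, for every $\lambda\ge m^{1-\kappa+\iota}$, some $\epsilon$-differentially private $f$ makes $f\circ r$ $(\delta,\eta)$-useful at threshold $\lambda$.*

**THEOREM 4.** *For all $\iota>0$ and $\eta<1/2$ there is a constant $C$ with the following property. Suppose $m\ge C$, $L\ge C\ln m$ and $n\ge CL$. Let $r$ be any $(\gamma,\rho)$-truncation and $f$ any algorithm, private or not. Then $f\circ r$ is not $(\delta,\eta)$-useful at any threshold $\lambda\le m^{1-\kappa-\iota}$, for any $\delta<1$.*

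The optimal threshold is therefore $m^{1-\kappa+o(1)}$ whenever $L/\ln m\to\infty$, $n/L\to\infty$ and $L\ln n=m^{o(1)}$. An example is $L=\lceil\ln^2m\rceil$ and $n=m$. For $\rho=0$, the exponent reaches $1/2$ at the root $\gamma=0.227\ldots$ of $H(\gamma)=1-\gamma$. Table 1 lists some values.

| Kept fraction $\gamma$ | Tag bits per item $\rho$ | $\varphi$ | Exponent $1-\kappa$ |
|---|---|---|---|
| 0.05 | 0 | 0.811 | 0.884 |
| 0.10 | 0 | 0.697 | 0.782 |
| 0.20 | 0 | 0.535 | 0.565 |
| $0.228\le\gamma<1$ | 0 | $<1/2$ | $1/2$ |
| 0 | 0.5 | 0.707 | 0.793 |
| 0 | $\ge1$ | $\le1/2$ | $1/2$ |

**Table 1: The exponent of the optimal threshold**

### 3.3 Random Truncating

Random truncating keeps a uniformly random subset of $\lfloor\gamma L\rfloor$ items. It has the worst possible exponent, even when all original cardinalities are known.

**THEOREM 5.** *For all $\gamma,\iota\in(0,1)$ and $\eta<1/2$ there is a constant $C$ with the following property. If $m\ge C$, $L\ge C\ln m$ and $n\ge2L$, then no algorithm applied after random truncating is $(\delta,\eta)$-useful at a threshold $\lambda\le m^{1-\iota}$, for any $\delta<1$. This holds even if every transaction has exactly $L$ items.*

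## 4. AN OPTIMAL TRUNCATION

### 4.1 Intuition

A randomly truncated transaction shows that some items are present. That is weak evidence about a long itemset $X$, because a transaction containing $X$ looks almost the same as one that misses a single item of $X$. What we need is evidence that items are *absent*.

Take $\rho=0$ and $|t|=L$. Assign to every set $M$ a public random set $S(M)$ of density $y$, called its *container*. We keep a subset $M\subseteq t$ only if $t\setminus M\subseteq S(M)$. About $2^{H(\gamma)L}y^{(1-\gamma)L}$ subsets of cardinality $\gamma L$ qualify, and this number is exponentially large exactly when $y>\varphi$.

The output now certifies that every item outside $M\cup S(M)$ is absent from $t$. If $t$ misses $w$ items of $X$, each miss goes unnoticed with probability $y$. This is the situation of Theorem 2.

### 4.2 Our Algorithm

Given $\iota$, choose $y\in(\varphi,1)$ and $\iota'\in(0,1/2)$ with $(1-2\iota')\kappa(y)>\kappa-\iota$. Put

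$$u=m^{-1/2+\iota'},\qquad \alpha=u^{2\kappa(y)},\qquad W=\alpha/u\ge1,$$

and let $g$ be the function of Theorem 2. Every pair $(M,b)$ with $1\le b\le2^{\lfloor\rho L\rfloor}$ has a container $S(M,b)$, fixed before the data is seen. Such a pair is *valid* for $t$ if

$$M\subseteq t\subseteq M\cup S(M,b)\quad\text{and}\quad|M|=\lfloor\gamma|t|\rfloor.$$

The tag $0$ marks transactions that were not cut. For an itemset $X$ with $|X|\le L$, define

$$q_X(M,0)=\mathbf 1[X\subseteq M],\qquad q_X(M,b)=g\big(|X\setminus(M\cup S(M,b))|\big)\quad(b\ge1).$$

---
**Algorithm 1** CONTAINERMINING

**Input:** database $\tau$; privacy parameter $\epsilon$; threshold $\lambda$
**Output:** frequent itemsets

1. **for** each transaction $t_i$ **do**
2. &emsp;**if** $|t_i|\le\gamma L$ **then** $o_i=(t_i,0)$
3. &emsp;**else** $o_i=$ a uniformly random valid pair for $t_i$
4. Run the mechanism of Theorem 1 on $o_1,\dots,o_m$ with the queries $q_X/W$, $|X|\le L$
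5. **return** every $X$ whose answer is at least $\lambda/(Wm)$
---

Lines 1–3 are the truncation $r$, and lines 4–5 are the private algorithm $f$. Lemma 1 shows that one choice of containers works for all transactions and itemsets. Theorem 3 follows from it.

**LEMMA 1.** *Under the hypotheses of Theorem 3, the containers can be chosen so that every $t$ with $\gamma L<|t|\le L$ has a valid pair, and for all $t,X$ of cardinality at most $L$,*

$$\big|\,\mathbb E\,q_X(r(t))-\mathbf 1[X\subseteq t]\,\big|\le\alpha+O\big(W\sqrt{L\ln n/m}\big).$$

## 5. A LOWER BOUND FOR EVERY TRUNCATION

We may assume $\gamma>0$, since a $(0,\rho)$-truncation is also a $(\gamma,\rho)$-truncation and $\kappa$ is continuous in $\gamma$. In this section and its proofs, constants in $O(\cdot)$ depend only on $\gamma$ and $\rho$.

### 5.1 Challenges

We want an itemset $X$ and two distributions on transactions that look alike after truncation, with $X$ frequent under one and absent under the other. There are two obstacles.

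1. *The rule is arbitrary.* Its output need not decompose into independent observations of items. Bounding the information in an output is not enough either, because the two output distributions must agree to within an inverse power of $m$.
2. *The exponent must be exact.* A constant factor lost in comparing the rule with an erasure channel would change $\kappa$.

We address both by letting the probability of missing an item of $X$ be a complex number. We show that, as a function of this number, the output distribution of any rule grows essentially no faster than that of the erasure channel.

### 5.2 Comparing a Truncation with Erasures

Let $\xi>0$ be a small constant, and let $\sigma\in(0,\xi^3]$ be the constant supplied by Lemma 3 below. Put

$$\pi=\xi,\qquad\beta=\xi^3,\qquad N=\lfloor(1-\xi)L/\pi\rfloor,\qquad k=\sigma N.$$

We use only the first $N$ items. The itemset $X$ contains each of them independently with probability $\sigma$.

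For $z\in\mathbb C$, let $P_{z,X}$ be the following product measure on transactions. An item outside $X$ is present with probability $\pi$. An item of $X$ is absent with weight $z$ and present with weight $1-z$. We extend $r$ to sets of more than $L$ items by outputting $M=\emptyset$ with a fixed tag. We write $r(P)$ for the image of a measure $P$, and define

$$\mu_z(X,o)=\Pr(X)\cdot r(P_{z,X})(o).$$

For real $s\in(0,1)$, the measures $\mu_s$ are probability distributions with a common support, outside which every $\mu_z$ vanishes.

**LEMMA 2.** *Let $\xi$ be sufficiently small and $L$ sufficiently large in terms of $\xi$. For every $(\gamma,\rho)$-truncation, all $0<s\le\xi^6$, $|z|\le s$ and $1\le j\le\beta/s$,*

$$\Big(\mathbb E_{\mu_s}\big|\mu_z/\mu_s\big|^j\Big)^{1/j}\le\exp\Big(k\big[p\,(s-\operatorname{Re}z)+O(\xi)s\big]\Big).$$

If the whole transaction were revealed, the corresponding bound would have $1$ in place of $p$. Lemma 2 thus says that no truncation exposes more than a fraction $p=1-\varphi$ of the misses.

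We prove Lemma 2 one item at a time. Put

$$x=\frac{1-\gamma}{\varphi}>1,\qquad j=\frac\beta s,\qquad h=1-\frac{\operatorname{Re}z}{s}\in[0,2],\qquad\theta=\frac{\sigma\beta h}{\pi x}. \tag{2}$$

Call a pair $(u,v)$ *admissible* if $u\in\mathbb C$ and $v>0$, or if $u=v=0$. Define $\psi(u,v)=|u|^jv^{1-j}$ and $\psi(0,0)=0$.

**LEMMA 3.** *There is $C_0=O(1)$ such that every sufficiently small $\xi$ admits a $\sigma\in(0,\xi^3]$ with the following property. Let $0<s\le\xi^6$ and $|z|\le s$. For admissible pairs $(u_0,v_0)$ and $(u_1,v_1)$, put $\psi_i=\psi(u_i,v_i)$ and*

$$A=\psi\big((1-\pi)u_0+\pi u_1,\ (1-\pi)v_0+\pi v_1\big),$$
$$B=\psi\big(zu_0+(1-z)u_1,\ sv_0+(1-s)v_1\big).$$

*Then*

$$(1-\sigma)A^{1+\theta}+\sigma B^{1+\theta}\le w_0\psi_0^{1+\theta}+w_1\psi_1^{1+\theta},$$

*where*

$$w_0=(1-\sigma)(1-\pi)-\theta\pi+C_0\sigma\beta\xi,$$
$$w_1=(1-\sigma)\pi+\sigma+\theta\pi(x-\ln x)+C_0\sigma\beta\xi.$$

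The term $A$ corresponds to an item outside $X$, and $B$ to an item in $X$. Averaging over the first kind contracts $\psi^{1+\theta}$, which pays for part of the growth caused by the second kind.

### 5.3 Constructing the Two Databases

We obtain the two distributions by applying a differential operator to $P_{z,X}$. Lemma 4 bounds the effect of such an operator.

**LEMMA 4.** *Let $F$ be an entire function with values in a finite-dimensional complex normed space. Let $a>0$, and let $Q$ be a polynomial of degree at most $J$. Suppose $\|F(\zeta)\|\le Ke^{a(|\zeta|-\operatorname{Re}\zeta)}$ on the circles $|\zeta|=i/a$, $1\le i\le J+1$. Then*

$$\big\|\big(Q(-\tfrac{d}{d\zeta})F\big)(0)\big\|\le e(J+1)^2K\max_{|y-a|\le a}|Q(y)|.$$

*Proof sketch of Theorem 4:* Substitute $z=1-e^{-\zeta/k}$ and apply $Q(-d/d\zeta)$ to $P_{z,X}$. The resulting signed measure puts mass about $Q(1)$ on the transactions containing $X$. By Lemma 4, its total variation is controlled by $Q$ on the disk $|y-1|\le1$. By Lemmas 2 and 4, what remains visible after truncation is controlled by $Q$ on the smaller disk $|y-p|\le p$. We choose $Q$ to be tiny on the smaller disk, and complete the positive and negative parts of the measure to two distributions. Appendix A.6 gives the full proof. □

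### 5.4 Discussion

The itemset in the lower bound has $\Theta(L)$ items. Theorem 4 therefore concerns mining itemsets of all cardinalities, and does not apply when the cardinality is bounded by a constant. It also concerns a rule fixed independently of the data. Smart truncating [19] returns to the original database at each level with a rule that depends on earlier results, and is outside our model.

## 6. RELATED WORK

Truncation for private frequent itemsets mining, local transformations and $(\delta,\eta)$-usefulness are taken from Zeng, Naughton and Cai [19]. Other approaches to long transactions project them onto selected sets of items [13] or split them [18]. We know of no earlier result that identifies an optimal local truncation. Without truncation, the relative-error mechanism of Ghazi et al. [11] gives thresholds polynomial in $L$, $\ln n$ and $\ln m$ under approximate differential privacy. Theorem 4 shows that nothing comparable is possible after a $(\gamma,\rho)$-truncation.

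The closest technical work is on lossy population recovery, introduced by Dvir et al. [7]. Moitra and Saks [15] brought complex analysis to that problem. Polyanskiy, Suresh and Wu [16] found the exact exponent and its transition at erasure probability $1/2$. The function $\kappa(\cdot)$, the estimator of Theorem 2 and the comparison of two tangent disks come from this line of work. Our contribution is to identify the erasure probability $\varphi$ that a truncation can realize, and to prove that no other rule has a better exponent. Proving a two-point inequality and tensorizing it is the classical method of hypercontractivity [3].

Describing a set by a superset underlies Bloom filters [4], their optimal form [5], and the disjointness protocol of Håstad and Wigderson [12]. The lower bound in [5] is for testing membership in a single set, and does not address estimation from many summaries. Evfimievski, Gehrke and Srikant [9] represent randomized transactions by short seeds. Letting a subset name its own container is the organizing idea of the hypergraph container method [2, 17].

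Liberty et al. [14] give space lower bounds for itemset sketches computed from the whole database. Chandrasekaran et al. [6] release long marginals privately through low-degree polynomials, and prove lower bounds for such polynomial representations.

## 7. CONCLUSION

We have determined the exponent of the smallest threshold at which frequent itemsets survive a local truncation. Truncating by containers attains it under differential privacy, while random truncating is far from it. Once about 23% of the items are kept, or one bit per item is stored, the optimal threshold is $m^{1/2+o(1)}$.

Two questions remain. One is whether the optimal exponent can be attained by a rule that runs in polynomial time. The other is how much the exponent improves when the rule may be revised a bounded number of times using private results.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Put each item in each container independently with probability $y$. If $|t|\le\gamma L$, then $q_X(r(t))$ is exact. So fix $t$ with $\gamma L<|t|\le L$. Different pairs are valid for $t$ independently, and by (1) the expected number of valid pairs is

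$$2^{\lfloor\rho L\rfloor}\binom{|t|}{\lfloor\gamma|t|\rfloor}y^{|t|-\lfloor\gamma|t|\rfloor}\ \ge\ L^{-O(1)}\,2^{\rho(L-|t|)}(y/\varphi)^{(1-\gamma)|t|}.$$

This is $e^{\Omega(L)}$, because $y>\varphi$ and either $\gamma>0$ or $\rho>0$. For large $C$ it is at least $2m$. By the Chernoff bound, $t$ has at least $m$ valid pairs except with probability $e^{-m/4}$.

Validity depends only on which items of $t$ lie in which containers. Condition on that information. Over the valid pairs, the numbers $|X\setminus(M\cup S(M,b))|$ are then independent with distribution $\mathrm{Bin}(|X\setminus t|,1-y)$. By Theorem 2, the values $q_X(M,b)$ lie in $[-W,W]$ and have a common mean within $\alpha$ of $\mathbf 1[X\subseteq t]$.

If there are at least $m$ valid pairs, Hoeffding's inequality puts their average within $O(W\sqrt{L\ln n/m})$ of that mean, except with probability $(n+1)^{-3L}$. There are at most $(n+1)^L$ choices for each of $t$ and $X$, and $L\ln n\le m^{1/C}$. A union bound completes the proof. □

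### A.2 Proof of Theorem 3

The rule $r$ uses $1+2^{\lfloor\rho L\rfloor}\le2^{\rho L+1}$ tags, so it is a $(\gamma,\rho)$-truncation. The algorithm $f$ is private by Theorem 1.

Multiply the answer for $X$ by $W$, and view it as an estimate of the support of $X$ divided by $m$. It has three sources of error.

- The bias is bounded by Lemma 1.
- The randomness of $r$ contributes $O(W\sqrt{L\ln n/m})$ for all $X$, with probability $1-\eta/2$. This follows from Hoeffding's inequality and a union bound.
- The mechanism contributes $O(WL\ln n/\sqrt m)$ for all $X$, with probability $1-\eta/2$. This follows from Theorem 1 and Markov's inequality, since $\ln|\mathcal U|$ and $\ln|\mathcal Q|$ are $O(L\ln n)$.

Here the constants may depend on $\epsilon$ and $\eta$. For large $C$ the total error is at most $\alpha+Wu=2\alpha$. Finally, $2\alpha m=2m^{1-(1-2\iota')\kappa(y)}\le\delta\lambda$ for large $m$, so line 5 is correct on every itemset constrained by Definition 1. □

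### A.3 Proof of Lemma 3

The function $\psi$ is positively homogeneous of degree one, and it is subadditive by Jensen's inequality. It also satisfies $\psi(uu',vv')=\psi(u,v)\psi(u',v')$. If $\psi_0=\psi_1=0$, then $A=B=0$. Otherwise we scale so that $\psi_0+\psi_1=1$. Subadditivity gives

$$A\le\bar A:=(1-\pi)\psi_0+\pi\psi_1.$$

We have $\psi(z,s)\le s$. Since $\ln(|1-z|/(1-s))=sh+O(s^2)$, we also have

$$\psi(1-z,1-s)=1+\beta h+O(\beta\xi). \tag{3}$$

Subadditivity therefore gives

$$B\le\psi_1+\beta h\psi_1+O(\beta\xi). \tag{4}$$

**Reduction to first order.** Define

$$\mathrm{Ent}=(1-\pi)\psi_0\ln\psi_0+\pi\psi_1\ln\psi_1-\bar A\ln\bar A,$$
$$G=\mathrm{Ent}+\pi(x-\ln x)\psi_1-\pi\psi_0.$$

Uniformly for $a\in[0,2]$, we have $a^{1+\theta}=a+\theta a\ln a+O(\theta^2)$. Moreover $\theta\le2\sigma\xi^2$, so $\theta^2+\sigma\theta=O(\sigma\beta\xi)$. The right side of the claimed inequality minus its left side thus equals

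$$(1-\sigma)(\bar A^{1+\theta}-A^{1+\theta})+\theta G-\sigma(B-\psi_1)+C_0\sigma\beta\xi(\psi_0^{1+\theta}+\psi_1^{1+\theta})+O(\sigma\beta\xi).$$

Since $\psi_0^{1+\theta}+\psi_1^{1+\theta}\ge1/2$, it suffices to prove

$$\sigma(B-\psi_1)\le(1-\sigma)(\bar A^{1+\theta}-A^{1+\theta})+\theta G+O(\sigma\beta\xi) \tag{5}$$

and then take $C_0$ large.

For every $a>0$, the Gibbs variational inequality gives

$$\mathrm{Ent}\ge\pi\psi_1\ln a-\bar A\ln(1-\pi+\pi a)\ge\pi\psi_1\ln a-\pi(a-1)\bar A. \tag{6}$$

Take $a=x$, and use $\bar A=\psi_0+O(\xi)$ and $\theta\pi x=\sigma\beta h$. This yields

$$\theta G\ge\sigma\beta h(\psi_1-\psi_0)-O(\sigma\beta\xi).$$

Hence (5) holds whenever

$$B\le\psi_1+\beta h(\psi_1-\psi_0)+O(\beta\xi). \tag{7}$$

We distinguish four cases. The constant $c_0\in(0,1)$ depends only on $\xi$ and is chosen in the last case.

**Case 1: $\psi_1\le\xi^2$.** By (4), $B-\psi_1\le O(\beta\xi)$. Taking $a=\xi$ in (6) gives $G\ge-O(\pi\xi)$, so $\theta G\ge-O(\sigma\beta\xi)$. Thus (5) holds.

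**Case 2: $\psi_0\le\xi$.** Here (4) implies (7).

**Case 3: $\bar A-A\ge c_0$.** Then $\bar A^{1+\theta}-A^{1+\theta}\ge(\bar A-A)^{1+\theta}\ge c_0^2$. The other terms of (5) are $O(\sigma)$, so (5) holds once $\sigma$ is small enough in terms of $c_0$.

**Case 4: $\psi_1>\xi^2$, $\psi_0>\xi$ and $\bar A-A<c_0$.** Multiplying $u_0,u_1$ by a complex number $c\ne0$ and $v_0,v_1$ by $|c|^{j/(j-1)}$ changes none of $\psi_0,\psi_1,A,B$. So we may assume $u_1=v_1$, and hence $v_1=\psi_1$. Put $y=u_0/v_0$ and $Y=|y|^j$, so that $v_0=\psi_0/Y$. We claim that $c_0$ can be chosen, independently of $j\ge2$, so that

$$|Y-1|\le\xi\qquad\text{and}\qquad|y-1|\le\xi^3. \tag{8}$$

Let $a_0=(1-\pi)\psi_0$ and $a_1=\pi\psi_1$. Both lie in $[\xi^3,1]$. Let $V=a_0/Y+a_1$ and $q=a_0/(YV)$. Then

$$A=V|qy+1-q|^j,\qquad\bar A=V(qY+1-q).$$

The triangle inequality and concavity of $a\mapsto a^{2/j}$ give $A\le V(q\sqrt Y+1-q)^2$. Therefore

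$$\bar A-A\ge Vq(1-q)(\sqrt Y-1)^2\ge a_0a_1\frac{(\sqrt Y-1)^2}{1+Y}.$$

For small $c_0$ this proves the first part of (8). It follows that $q(1-q)$ is bounded below in terms of $\xi$, and that $\bar A/V\le2$. Concavity also gives

$$|qy+1-q|^2=q|y|^2+1-q-q(1-q)|y-1|^2\le(\bar A/V)^{2/j}-q(1-q)|y-1|^2.$$

Divide by $(\bar A/V)^{2/j}\le2$ and raise to the power $j/2\ge1$. We obtain $A/\bar A\le1-q(1-q)|y-1|^2/2$. Since $\bar A\ge\xi^3$, the second part of (8) follows for small $c_0$.

Now put $R=v_0/v_1\le2\xi^{-2}$. Using (8) and $s\le\xi^6$,

$$B=v_1(1-s+sR)\left|\frac{1-z+zRy}{1-s+sR}\right|^j=v_1\exp\big(\beta h(1-R)+O(\beta\xi)\big).$$

The exponent is $O(\xi)$, and $\beta^2v_1(1+R)^2=O(\beta^2\xi^{-2})=O(\beta\xi)$. Expanding the exponential gives $B=v_1+\beta h(v_1-v_0)+O(\beta\xi)$. Since $v_1=\psi_1$ and $v_0=\psi_0+O(\xi)$, this is (7). □

### A.4 Proof of Lemma 2

By monotonicity of moments, we may take $j=\beta/s$. For a set $V$ of items and a function $u$ on its subsets, let $T_zu(X)$ be the integral of $u$ against the factors of $P_{z,X}$ that belong to $V$. If $(u(t),v(t))$ is admissible for all $t\subseteq V$, then

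$$\mathbb E_X\,\psi\big(T_zu(X),T_sv(X)\big)^{1+\theta}\le\sum_{t\subseteq V}w_0^{|V|-|t|}w_1^{|t|}\,\psi(u(t),v(t))^{1+\theta}. \tag{9}$$

This follows by induction on $|V|$. Choose $i\in V$, fix $X\setminus\{i\}$, and integrate over the other items, once with $i\notin t$ and once with $i\in t$. Lemma 3, applied to these two pairs, handles the expectation over whether $i\in X$. The induction hypothesis then applies to each of the two resulting terms.

Fix an output $o=(M,b)$ and write $\nu_z(o)=r(P_{z,X})(o)$. Only transactions containing $M$ can produce $o$. So $\nu_z(o)$ is the product of two factors:

- the weight of the event $M\subseteq t$, which depends only on $X\cap M$;
- $T_zu(X)$, where $V$ is the complement of $M$ and $u(t')=\Pr(r(M\cup t')=o)$.

Apply (9) with $v=u$, noting that $\psi(u,u)^{1+\theta}=u^{1+\theta}\le u$. Since $\psi$ is multiplicative,

$$\mathbb E_X\,\psi(\nu_z(o),\nu_s(o))^{1+\theta}\le w^{|M|}\sum_{t\supseteq M}w_0^{N-|t|}w_1^{|t|-|M|}\Pr(r(t)=o), \tag{10}$$

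where $w=(1-\sigma)\pi^{1+\theta}+\sigma\psi(1-z,1-s)^{1+\theta}$.

Let $\Gamma(M,b)=(\gamma\pi)^{|M|}e^{-\gamma\pi N}2^{-\rho L-1}$. These weights sum to at most one. Put $w_2=(\gamma\pi)^{-\theta}w$. By (3) and $\theta\ln(1/\xi)=O(\beta\xi)$,

$$w_2=(1-\sigma)\pi+\sigma+\theta\pi(x-\ln\gamma)+O(\sigma\beta\xi).$$

Since $w_1\ge\pi$, we get

$$\max\{1,w_2/w_1\}\le\exp\big(\theta\ln(x/\gamma)+O(\sigma\beta\xi/\pi)\big).$$

We also have $w_0+w_1=1+\theta\pi(x-1-\ln x)+O(\sigma\beta\xi)$.

Multiply (10) by $\Gamma(o)^{-\theta}$, sum over $o$, and call the left side $\Sigma$. Using $|M|\le\gamma L$ and $\sum_o\Pr(r(t)=o)=1$,

$$\Sigma\le\big(e^{\gamma\pi N}2^{\rho L+1}\big)^\theta\max\{1,w_2/w_1\}^{\gamma L}(w_0+w_1)^N.$$

As $L=(1+O(\xi))\pi N$, this gives

$$\ln\Sigma\le\theta\pi N\big[\gamma+\rho\ln2+\gamma\ln(x/\gamma)+x-1-\ln x\big]+O(k\beta\xi).$$

By (1) and (2), $(1-\gamma)\ln x=\rho\ln2-\gamma\ln\gamma$. The bracket is therefore $x-(1-\gamma)=xp$, and

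$$\ln\Sigma\le k\beta hp+O(k\beta\xi)=jk\big[p(s-\operatorname{Re}z)+O(\xi)s\big].$$

Finally, Hölder's inequality and $\sum_o\Gamma(o)\le1$ give

$$\mathbb E_{\mu_s}|\mu_z/\mu_s|^j=\mathbb E_X\sum_o\psi(\nu_z(o),\nu_s(o))\le\Sigma^{1/(1+\theta)}\le\max\{1,\Sigma\}.$$

Taking $j$-th roots proves the lemma. □

### A.5 Proof of Lemma 4

Write $Q(y)=\sum_{i=0}^Jq_i(a-y)^i$ and $G(\zeta)=e^{a\zeta}F(\zeta)$. Then

$$\big(Q(-\tfrac d{d\zeta})F\big)(0)=\sum_iq_iG^{(i)}(0).$$

On the circle $|\zeta|=(i+1)/a$ we have $\|G\|\le Ke^{i+1}$. Cauchy's estimate and Stirling's bound give

$$\|G^{(i)}(0)\|\le i!\Big(\frac a{i+1}\Big)^iKe^{i+1}\le e(i+1)a^iK.$$

Cauchy's estimate also gives $|q_i|a^i\le\max_{|y-a|\le a}|Q(y)|$. Summing over $i$ proves the lemma. □

### A.6 Proof of Theorem 4

It suffices to prove the theorem with $3\iota$ in place of $\iota$, for $\iota<1/10$. We write $\lesssim$ for inequality up to a factor polylogarithmic in $m$. This factor, and the constants in $\Omega(\cdot)$, may depend on $\gamma,\rho,\iota$.

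**Step 1: the polynomial.** There is a real polynomial $Q_0$ with $Q_0(1)>e^{-1-\iota}$ and

$$\max_{|y-1|\le1}|Q_0(y)|\le e^\iota,\qquad\max_{|y-p|\le p}|Q_0(y)|\le e^{\iota-\varphi/p}. \tag{11}$$

To see this, consider $\exp(1-2/(y+\chi))$ for small $\chi>0$. If $|y-a|\le a$, then $y+\chi$ lies in the disk whose center and radius are both $a+\chi/2$. Hence $\operatorname{Re}(1/(y+\chi))\ge1/(2a+\chi)$. Taking $a=1$ and $a=p$, we see that this function satisfies all three conditions strictly when $\chi$ is small. Its Taylor series at $1$ has radius of convergence $1+\chi$, so a long enough partial sum serves as $Q_0$.

Set

$$(d,c)=\begin{cases}(0,\ m^{-1/2-\iota})&\text{if }\varphi\le1/2,\\ (\lceil\kappa\ln m\rceil,\ m^{-2\iota})&\text{if }\varphi>1/2.\end{cases}$$

Let $Q(y)=c\,y\,Q_0(y)^d$, and let $J\lesssim1$ be its degree.

Choose $\xi$, independently of $m$, so that $Q_0\ge e^{-1-\iota}$ on $[1-\xi,1+\xi]$. Take it also so small that each factor $e^{O(\xi)(J+1)}$ below is $\lesssim e^{\iota d}$. This is possible because $Q_0$ is already fixed.

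Put $z(\zeta)=1-e^{-\zeta/k}$ and $s_i=e^{i/(pk)}-1$ for $1\le i\le J+1$. Since $k=\Omega(L)$ and $J$ is at most a constant times $\ln m$, a large $C$ ensures that $s_i\le\xi^6$. It also ensures $N\le n$. On the circle $|\zeta|=i/p$, we have $|z(\zeta)|\le s_i$ and

$$k\big[p(s_i-\operatorname{Re}z(\zeta))+O(\xi)s_i\big]\le p(|\zeta|-\operatorname{Re}\zeta)+O(\xi)(J+1). \tag{12}$$

**Step 2: the signed measure.** Call $X$ *typical* if $\big||X|-k\big|\le\xi k$. This has probability at least $1/2$. Define the real signed measure

$$D_X=Q(-\tfrac d{d\zeta})\,P_{z(\zeta),X}\Big|_{\zeta=0}.$$

The measure $P_{z(\zeta),X}$ has total mass one and gives mass $e^{-\zeta|X|/k}$ to the event $X\subseteq t$. So $D_X$ has total mass $Q(0)=0$, and for typical $X$ and large $m$,

$$D_X(X\subseteq t)=Q(|X|/k)\ge c(1-\xi)e^{-(1+\iota)d}\ge4m^{-\kappa-3\iota}. \tag{13}$$

Next, $|z(\zeta)|+|1-z(\zeta)|=|e^{-\zeta/k}|\,(1+|e^{\zeta/k}-1|)\le e^{(|\zeta|-\operatorname{Re}\zeta)/k}$. For typical $X$ it follows that $\|P_{z(\zeta),X}\|_1\le e^{(1+\xi)(|\zeta|-\operatorname{Re}\zeta)}$. Lemma 4 with $a=1$, together with (11), gives

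$$\|D_X\|_1\lesssim ce^{2\iota d}\lesssim m^{-\iota}.$$

In particular $\|D_X\|_1\le1$ for large $m$.

Let $\omega$ be the average of $\mu_{s_1},\dots,\mu_{s_{J+1}}$. For measures on its support, define $\|\mu\|^2=\sum|\mu|^2/\omega$. Since $\omega\ge\mu_{s_i}/(J+1)$, Lemma 2 with $j=2$ and (12) give

$$\|\mu_{z(\zeta)}\|\lesssim e^{\iota d}e^{p(|\zeta|-\operatorname{Re}\zeta)}\qquad(|\zeta|=i/p).$$

Let $\Delta(X,o)=\Pr(X)\,r(D_X)(o)$. Lemma 4 with $a=p$, together with (11), gives

$$\|\Delta\|\lesssim ce^{(2\iota-\varphi/p)d}\lesssim m^{-1/2-\iota}. \tag{14}$$

When $\varphi>1/2$, the last step uses $\kappa\varphi/p=1/2$ and $\kappa\le1/2$.

**Step 3: a background in which $X$ never occurs.** For typical $X$, let $U_X$ be the average over $i$ of the distributions $P_{s_i,X}$ conditioned on $X\not\subseteq t$. Let $\bar\mu(X,o)=\Pr(X)\,r(U_X)(o)$. Splitting according to whether $X\subseteq t$, we have pointwise

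$$\omega\le\mu_0+\bar\mu,\qquad\mu_{s_1}\le(1-s_1)^{|X|}\mu_0+(J+1)\bar\mu. \tag{15}$$

Let $T=e^{(1+1/p)/2}$, so that $e<T<e^{1/p}$. Apply Lemma 2 with $z=0$, $s=s_1$ and $j=\beta/s_1=\Omega(L)$. It bounds the $j$-th moment of $\mu_0/\mu_{s_1}$ by $e^{(1+O(\xi))j}$. For small $\xi$ we conclude that

$$\mu_0\{\mu_0>T\mu_{s_1}\}\le T^{1-j}e^{(1+O(\xi))j}=e^{-\Omega(L)}. \tag{16}$$

For typical $X$ we have $(1-s_1)^{|X|}\le e^{-(1-\xi)/p}$, which is smaller than $1/T$ by a constant when $\xi$ is small. So wherever $\mu_0\le T\mu_{s_1}$, (15) gives $\mu_0\lesssim\bar\mu$. At such pairs $\omega\le K\bar\mu$, for some $K$ with $2\le K\lesssim1$.

Let $\mathcal E$ be the set of pairs $(X,o)$ with $X$ typical and $\omega>K\bar\mu$. It is contained in the event of (16), and on it $\omega\le2\mu_0$ by (15). Hence $\omega(\mathcal E)\le e^{-\Omega(L)}$.

**Step 4: the two databases.** For typical $X$, write $D_X=D_X^+-D_X^-$ in positive and negative parts, and define the probability distributions

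$$P_X^\pm=D_X^\pm+(1-\|D_X\|_1/2)\,U_X.$$

Their images $\nu^\pm=r(P_X^\pm)$ satisfy $\nu^+-\nu^-=r(D_X)$ and $\nu^++\nu^-\ge r(U_X)$. Let

$$\mathrm{Hel}_X^2=\sum_o\big(\sqrt{\nu^+(o)}-\sqrt{\nu^-(o)}\big)^2.$$

Bound a summand by $(\nu^+-\nu^-)^2/(\nu^++\nu^-)$ outside $\mathcal E$, and by $|\nu^+-\nu^-|$ on $\mathcal E$. By the Cauchy–Schwarz inequality and (14), for large $C$,

$$\sum_{X\text{ typical}}\Pr(X)\,\mathrm{Hel}_X^2\le K\|\Delta\|^2+\|\Delta\|\sqrt{\omega(\mathcal E)}\lesssim m^{-1-2\iota}.$$

So we can fix a typical $X$ with $\mathrm{Hel}_X^2=o(1/m)$. Let $\tau^\pm$ consist of $m$ independent draws from $P_X^\pm$. The total variation distance between $r(\tau^+)$ and $r(\tau^-)$ is at most $(m\,\mathrm{Hel}_X^2)^{1/2}=o(1)$.

Let $P^{(w)}$ be the law of a transaction that misses a uniformly random set of $w$ items of $X$ and contains each of the $N-|X|$ other items independently with probability $\pi$. These laws have disjoint supports, and $D_X$ and $U_X$ are linear combinations of them. So both $P_X^\pm$ are mixtures of the $P^{(w)}$. This has two consequences.

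- Every transaction has at most $|X|+\mathrm{Bin}(N,\pi)$ items, where $|X|\le2\xi^2L$ and $\pi N\le(1-\xi)L$. With probability $1-me^{-\Omega(L)}=1-o(1)$, no transaction has more than $L$ items.
- By (13), the component $P^{(0)}$ occurs only in $P_X^+$. Thus $X$ has support zero in $\tau^-$, and with probability $1-o(1)$ it has support above $2m^{1-\kappa-3\iota}$ in $\tau^+$.

Suppose that $f\circ r$ is $(\delta,\eta)$-useful at some $\lambda\le m^{1-\kappa-3\iota}$. Then it outputs $X$ with probability at least $1-\eta-o(1)$ on $\tau^+$, and at most $\eta+o(1)$ on $\tau^-$. Since $\eta<1/2$, this contradicts the bound on the total variation distance. □

### A.7 Proof of Theorem 5

Take disjoint itemsets $X$ and $Y$ with $|X|=\lfloor L/2\rfloor$ and $|Y|=L$. Let $d=\lfloor(\iota/2)\log_2m\rfloor$, which is at most $L/4$ for large $C$.

Build a transaction from $L$ slots. Of these, $|X|-d$ have type $X$ and $L-|X|$ have type $Y$. Each of the remaining $d$ *special* slots gets its type from a fair coin. Fill the slots with distinct uniformly random items of their types. Let $w$ be the number of special slots of type $Y$, and let $P^+$ and $P^-$ be the laws of the transaction given that $w$ is even and odd, respectively. The transaction contains $X$ with probability $2^{1-d}\ge2m^{-\iota/2}$ under $P^+$, and never under $P^-$.

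Random truncating keeps a uniformly random set of $\lfloor\gamma L\rfloor$ slots. Let $Z$ be the number of kept items from $X$. By symmetry, the law of the output given $Z$ does not depend on $w$. So it suffices to compare the two laws of $Z$. Their difference is the signed measure $2\,\mathbb E[(-1)^w\mathbf 1[Z=\cdot\,]]$.

Match each non-special slot of type $X$ with a different non-special slot of type $Y$. Let $I$ be the number of matched pairs in which exactly one slot is kept. Then $I=\Omega(L)$ except with probability $e^{-\Omega(L)}$. Indeed, this follows from the Chernoff bound if slots are kept independently with probability $\lfloor\gamma L\rfloor/L$. Conditioning on keeping exactly $\lfloor\gamma L\rfloor$ slots multiplies probabilities by at most $L+1$.

Now condition on which unmatched slots are kept, and on the number kept in each pair. If some special slot is dropped, averaging over its coin makes the signed measure zero. Otherwise, up to sign and translation, it is $2^{1-d}$ times the $d$-th finite difference of the mass function of $\mathrm{Bin}(I,1/2)$.

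The first difference of $\mathrm{Bin}(i,1/2)$ has $L_1$ norm equal to twice its largest probability, which is at most $2/\sqrt{i+1}$. Distributing the $d$ differences over $d$ convolution factors with $i=\lfloor I/d\rfloor$ bounds the norm of our signed measure by $2(d/I)^{d/2}$. Hence

$$\|r(P^+)-r(P^-)\|_1\le2\,\big(O(d/L)\big)^{d/2}+e^{-\Omega(L)},$$

which is $o(1/m)$ for large $C$.

Databases of $m$ independent draws from $P^+$ and $P^-$ therefore have truncations at total variation distance $o(1)$. The support of $X$ exceeds $2m^{1-\iota}$ in the first with probability $1-o(1)$, and is zero in the second. As in the proof of Theorem 4, this rules out usefulness at any $\lambda\le m^{1-\iota}$. □
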